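\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\sfL}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Ps}{P^\star_\gamma}
\newcommand{\as}{\alpha^\star_\gamma}
\newcommand{\Gl}{\underline{G}}
\newcommand{\Gu}{\overline{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The Exact Range of the Focal-Entropy Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected focal-loss is minimized by a distorted copy of the data distribution. Shah, Cardone, and Dytso described this minimizer through an implicit normalizing constant, and showed that the direction of the distortion splits the outcomes into three bins. We determine exactly which distortions are possible. For every focus parameter $\gamma>0$ and every finite partition of a countable alphabet, we give a necessary and sufficient condition for two vectors to be the cell probabilities of a distribution and of its minimizer. In particular, an outcome of given probability receives the least mass when the remaining probability is uniform on a subset. We then prove a converse of the three bins theorem, which identifies all strict sign patterns that occur, and we find the exact set of probabilities that can be over-suppressed. The three-point case proves a conjecture of Shah, Cardone, and Dytso. Finally, we compute the worst-case size of over-suppression. On unrestricted alphabets it does not fade as $\gamma\to\infty$: a rare probability can be divided by $(1+o(1))\log(\gamma)/\rme$, and the total mass taken from the lowest bin can approach one.
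\end{abstract}

\section{Introduction}
A loss function determines which probabilities a model is trained to report. Under the log-loss, the best report is the data distribution itself. The focal-loss of \citet{lin2017} discounts well-predicted examples in order to help rare classes, and in doing so it changes the best report.

\begin{definition}[Focal-loss and focal-entropy]
For $\gamma>0$ and $q\in(0,1]$, let $\sfL_\gamma(q)=(1-q)^\gamma\log(1/q)$, and let $\sfL_\gamma(0)=\infty$. The focal-entropy is $H_\gamma(P_X,Q_X)=\mathbb{E}_{X\sim P_X}[\sfL_\gamma(Q_X(X))]$.
\end{definition}

The minimizer of $Q_X\mapsto H_\gamma(P_X,Q_X)$ is governed by the two functions
\begin{equation}\label{eq:phi}
\phi(q)=-q\,\sfL_\gamma'(q)=(1-q)^\gamma\left(1+\frac{\gamma q}{1-q}\log\frac1q\right),
\qquad g(q)=\frac{q}{\phi(q)} .
\end{equation}
We set $\phi(0)=1$, $\phi(1)=0$, $g(0)=0$, and $g(1)=\infty$. Since $\sfL_\gamma$ is decreasing and strictly convex, $g=-1/\sfL'_\gamma$ is strictly increasing. \citet[Theorem~1]{shah2026} proved that, if $P_X$ is not a point mass, then there is exactly one pair of a constant $\as>0$ and a distribution $\Ps$ such that
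\begin{equation}\label{eq:opt}
P_X(x)=\as\, g\big(\Ps(x)\big)\quad\text{for all }x,
\end{equation}
and that $\Ps$ is the unique minimizer. (If the minimum is infinite, we take \eqref{eq:opt} as the definition of $\Ps$.) Their Theorem~2, the \emph{three bins} theorem, gives thresholds $p_{\gamma,a}\le p_{\gamma,b}$ such that $\Ps(x)>P_X(x)$ exactly when $p_{\gamma,a}<P_X(x)<p_{\gamma,b}$. Outcomes with $0<P_X(x)\le p_{\gamma,a}$ are called \emph{over-suppressed}.

Both thresholds depend on $\as$, and hence on all of $P_X$. These theorems therefore leave open how far the probability of a given outcome or event can move, which bins can be occupied together, and how much over-suppression can cost. We answer the three questions exactly.

\subsection{Notation}
The alphabet $\cX$ has size $N\in\{2,3,\dots\}\cup\{\infty\}$ and is at most countable. The data distribution $P_X\in\cP(\cX)$ has support $\cS$, and we always assume $|\cS|\ge2$. An outcome is \emph{amplified} if $\Ps(x)>P_X(x)$. We let $d_i$ be the $i$-th largest entry of $P_X$ minus the $i$-th largest entry of $\Ps$. A maximum or minimum over $k\le n$ runs over positive integers, also when $n=\infty$. Logarithms are in base $\rme$, and the dependence on $\gamma>0$ is often omitted.

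We will also use \eqref{eq:opt} in reverse. If $Q$ is a distribution other than a point mass, then $\sum_x g(Q(x))<\infty$, and $Q$ is the minimizer for $P_X\propto g(Q)$, with $1/\as=\sum_xg(Q(x))$.

\subsection{Literature Review}
\citet{mukhoti2020} interpreted the focal-loss as an entropy regularizer. For finite alphabets, \citet{charoen2021} derived \eqref{eq:opt}, described the shape of $\phi$, and gave sufficient conditions for each sign of $d_1$. \citet{komisarenko2024} compared the map $\Ps\mapsto P_X$ with temperature scaling, with bounds in the binary case.

The closest work is \citet{shah2026}. Besides the two theorems above, it bounds $\Ps$ when $|\cS|=2$ and shows that $\as\le\max\phi\le1+\gamma$. It excludes over-suppression when $|\cS|=2$ and conjectures the same for $|\cS|=3$ (Conjecture~1 there). It also gives a four-point example of over-suppression, and several sufficient conditions for its absence. The one that depends only on $|\cS|$ and $\gamma$ is $|\cS|\,\phi(1/|\cS|)<1$.

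Our proofs borrow three classical ideas. Optimizing a sum of concave-convex functions under a budget is an old problem in production theory \citep{ginsberg1974}, and the reduction to vectors with one exceptional entry is standard in the theory of inequalities \citep[e.g.,][]{cirtoaje2011}. We also use the duality between Stieltjes functions and complete Bernstein functions \citep{schilling2010}, and the crossing criterion of \citet{karlin1963}. The main new ingredient is a fourth-order differential inequality for $g$. It removes the exceptional entry from the minimization, for all $\gamma$ and all budgets.

\subsection{Paper Outline and Contributions}
Section~\ref{sec:analytic} presents the properties of $\phi$ and $g$ that we need, including the differential inequality (Proposition~\ref{prop:g}).

Section~\ref{sec:range} contains the main result. Theorem~\ref{thm:range} describes all joint values of $\as$ and of the probabilities that $P_X$ and $\Ps$ give to the cells of a partition. Corollaries~\ref{cor:single} and~\ref{cor:alpha} deduce the best possible bounds on $\Ps(x)$ given $P_X(x)$, and the best possible upper bound on $\as$, for every $N$ and $\gamma$.

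Section~\ref{sec:bins} sharpens the three bins theorem. Theorem~\ref{thm:patterns} decides which strict sign patterns of $\{d_i\}$ occur. Theorem~\ref{thm:threshold} finds the probabilities that can be over-suppressed on $N$ points, and so proves the ternary conjecture. Theorem~\ref{thm:size} gives the worst-case size of over-suppression, both for one outcome and in total. Section~\ref{sec:conclusion} closes with an open question. The longer proofs are deferred to the appendix, and none of them relies on numerical computation.

\section{Focal-Loss: Higher-Order Analytical Properties}\label{sec:analytic}
The function $\phi$ increases from $1$ to a maximum $\Phi=\phi(p^+)$ and then decreases to $0$. Let $\tau$ be the point of $(p^+,1)$ with $\phi(\tau)=1$. For $\alpha\in(0,\Phi]$, let $b(\alpha)$ be the root of $\phi=\alpha$ in $[p^+,1)$. Let $a(\alpha)$ be the root in $[0,p^+]$ if $\alpha\ge1$, and let $a(\alpha)=0$ otherwise. Both functions are continuous, and the thresholds of the three bins theorem are $p_{\gamma,a}=a(\as)$ and $p_{\gamma,b}=b(\as)$.

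Unimodality and the bound $\tau<1/2$ are due to \citet{charoen2021}. The following proposition (proof in Appendix~\ref{app:phi}) recovers them and compares the speeds of the two roots.

\begin{prop}\label{prop:phi}
For every $\gamma>0$:
\begin{enumerate}
\item $\log\phi$ is concave, $\phi'>0$ on $(0,p^+)$, and $\phi'<0$ on $(p^+,1)$. Moreover, $p^+<1/\gamma$ and $\tau<1/2$.
\item For $n\ge2$, the function $\alpha\mapsto a(\alpha)+n\,b(\alpha)$ decreases strictly on $[1,\Phi]$, from $n\tau$ to $(n+1)p^+$.
\end{enumerate}
\end{prop}

The next result (proof in Appendix~\ref{app:g}) is the technical core of the paper. Its last part says that $g'$ is steeper on the way down than on the way up, at every height that it takes twice.

\begin{prop}\label{prop:g}
For every $\gamma>0$:
\begin{enumerate}
\item $g'''>0$ on $(0,1)$, and there is $q_0\in(0,1)$ such that $g$ is strictly concave on $[0,q_0]$ and strictly convex on $[q_0,1)$.
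\item $g''''(q)<16(\gamma+1)(\gamma+2)\,g''(q)$ for all $q\in(0,1/\rme]$.
\item If $0<u<v<1$ and $g'(u)=g'(v)$, then $g''(u)+g''(v)<0$.
\end{enumerate}
\end{prop}

\section{Focal-Entropy: Range of the Minimizer}\label{sec:range}
\subsection{Partitions of the Alphabet}
By \eqref{eq:opt}, the probability of an event is $\as$ times a sum of values of $g$. We first find the range of such sums. For $s\in(0,1)$ and $n\in\{1,2,\dots\}\cup\{\infty\}$, define
\begin{align}
\Gl_n(s)&=\min_{k\le n}\,k\,g(s/k)=\frac{s}{\max_{k\le n}\phi(s/k)},\label{eq:Gl}\\
\Gu_n(s)&=\begin{cases}
\max\limits_{0\le u\le s/n}\big\{g(s-(n-1)u)+(n-1)g(u)\big\}& n<\infty,\\
\max\{s,g(s)\}& n=\infty.
\end{cases}\label{eq:Gu}
\end{align}
Only the values $k\le\lceil1/p^+\rceil$ matter in \eqref{eq:Gl}, because $\phi$ increases on $[0,p^+]$. The next proposition (proof in Appendix~\ref{app:sums}) shows that these are the extreme values.

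\begin{prop}\label{prop:sums}
Let $s\in(0,1)$. As $(q_i)_{i\le n}$ ranges over the non-negative vectors with sum $s$, the sum $\sum_ig(q_i)$ takes exactly the values in $[\Gl_n(s),\Gu_n(s)]$, except that the right endpoint is omitted if $n=\infty$ and $s<\tau$. Each value is taken at a vector with finite support. In addition, $\Gu_n(s)=g(s)$ for $s\ge\tau$, and the bound $\sum_ig(q_i)\ge\min_{k\le n}k\,g(s/k)$ also holds for $s=1$.
\end{prop}

\begin{theorem}\label{thm:range}
Let $\gamma>0$, and let $\cA_1,\dots,\cA_J$, with $J\ge2$, be a partition of $\cX$ into cells of sizes $n_i\in\{1,2,\dots\}\cup\{\infty\}$. Let $(p_i)$ and $(s_i)$ be probability vectors in $(0,1)^J$, and let $\alpha>0$. There exists $P_X\in\cP(\cX)$ with
\[
\as=\alpha,\qquad P_X(\cA_i)=p_i,\qquad \Ps(\cA_i)=s_i\qquad(i=1,\dots,J)
\]
if and only if
\begin{equation}\label{eq:main}
\alpha\,\Gl_{n_i}(s_i)\le p_i\le\alpha\,\Gu_{n_i}(s_i)\qquad(i=1,\dots,J),
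\end{equation}
with the right inequality strict whenever $n_i=\infty$ and $s_i<\tau$. In that case $P_X$ can be chosen with finite support.
\end{theorem}

\begin{proof}
Summing \eqref{eq:opt} over $\cA_i$ gives $p_i/\alpha=\sum_{x\in\cA_i}g(\Ps(x))$, so the condition is necessary by Proposition~\ref{prop:sums}. Conversely, suppose that it holds. The same proposition provides, on each $\cA_i$, a finitely supported non-negative vector with sum $s_i$ whose $g$-values add up to $p_i/\alpha$. Together these vectors form a distribution $Q$. The function $P_X=\alpha g(Q)$ gives mass $p_i$ to $\cA_i$, so it is a distribution too. By the uniqueness in \eqref{eq:opt}, we have $\Ps=Q$ and $\as=\alpha$.
\end{proof}

When all cells are singletons, \eqref{eq:main} reduces to \eqref{eq:opt}, since $\Gl_1=\Gu_1=g$. For a coarser partition, it says precisely what can be inferred about the minimizer without knowing how $P_X$ is spread inside the cells.

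\subsection{A Single Outcome}
For $p\in(0,1)$ and $k\ge1$, let $t_k(p)$ and $\bar t_N(p)$ be the respective solutions $t\in(0,1)$ of
\begin{equation}\label{eq:tk}
\frac{g(t)}{k\,g((1-t)/k)}=\frac{p}{1-p}
\qquad\text{and}\qquad
\frac{g(t)}{\Gu_{N-1}(1-t)}=\frac p{1-p}.
\end{equation}
Thus $t_k(p)$ is the first entry of the minimizer for $P_X=(p,\frac{1-p}k,\dots,\frac{1-p}k)$. These distributions are extremal (proof in Appendix~\ref{app:single}).

\begin{corollary}\label{cor:single}
Fix $x\in\cX$ and $p\in(0,1)$.
\begin{enumerate}
\item Every $P_X\in\cP(\cX)$ with $P_X(x)=p$ satisfies
\begin{equation}\label{eq:single}
\min_{k\le N-1}t_k(p)\le\Ps(x)\le\bar t_N(p).
\end{equation}
Every value in this interval is attained, except possibly the right endpoint when $N=\infty$ and $p>1/2$. If $p\le1/2$, then $\bar t_N(p)=t_1(p)$.
\item The outcome $x$ is amplified under every such $P_X$ if and only if
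\[
\phi(p)>\max_{k\le N-1}\phi\left(\frac{1-p}{k}\right).
\]
\end{enumerate}
\end{corollary}

\begin{rem}
For $p\le1/2$, \citet[Proposition~9]{shah2026} showed that $t_1(p)\le p^c/(p^c+(1-p)^c)$ with $c=1/(\gamma+1)$. By Corollary~\ref{cor:single}, this two-point bound on $\Ps(x)$ is valid on every alphabet.
\end{rem}

The case $s=1$ of Proposition~\ref{prop:sums}, applied to $1/\as=\sum_xg(\Ps(x))$, gives the best upper bound on $\as$ in terms of $N$ and $\gamma$.

\begin{corollary}\label{cor:alpha}
We have $\as\le\max_{k\le N}\phi(1/k)$. Equality holds when $P_X$ is uniform on a maximizing number $k$ of points.
\end{corollary}

\section{Sharp Properties of the Optimizer}\label{sec:bins}
\subsection{A Converse of the Three Bins Property}
Define
\begin{equation}\label{eq:r}
r_\alpha(q)=\alpha g(q)-q=q\left(\frac{\alpha}{\phi(q)}-1\right),
\qquad\text{so that}\qquad
P_X(x)-\Ps(x)=r_{\as}\big(\Ps(x)\big).
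\end{equation}
For $\alpha\in(0,\Phi]$, the function $r_\alpha$ is negative on $(a(\alpha),b(\alpha))$ and positive on $(0,a(\alpha))\cup(b(\alpha),1)$. The increasing map $\alpha g$ fixes $a(\alpha)$ and $b(\alpha)$, so $P_X(x)$ and $\Ps(x)$ lie on the same side of each threshold. This is the three bins theorem. Proposition~\ref{prop:g} adds a constraint on how the bins are filled.

\begin{lemma}\label{lem:mass}
If $\cS$ is finite and exactly $m$ outcomes are over-suppressed, then
\[
m\,p_{\gamma,a}+(|\cS|-m)\,p_{\gamma,b}\ge1 .
\]
The inequality is strict if $0<P_X(x)<p_{\gamma,a}$ for some $x$.
\end{lemma}

\begin{proof}
Write $a=p_{\gamma,a}$, $b=p_{\gamma,b}$, $r=r_{\as}$, and $q_x=\Ps(x)$, so that $\sum_xr(q_x)=0$. If $\as=\Phi$, this forces $q_x=p^+=a=b$ on $\cS$, and the claim holds.

Otherwise $r'(b)=-b\,\phi'(b)/\as>0$. Since $r(0)=r(b)=0$ and $r<0$ on $(a,b)$, the function $r$ is not concave on $[0,b]$, and so $b>q_0$. By convexity, $r(q)-r'(b)(q-b)\ge0$ on $[q_0,1)$. This difference is positive at $0$ and concave on $[0,q_0]$, so it is non-negative on all of $[0,1)$. As $r\ge0$ on $[0,a]$, we get
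\[
0\ge\sum_{x:\,q_x>a}r(q_x)\ge r'(b)\sum_{x:\,q_x>a}(q_x-b).
\]
Hence the entries above $a$ add up to at most $(|\cS|-m)b$. The other $m$ positive entries add up to at most $ma$, and to less if one of them is below $a$.
\end{proof}

We say that $P_X$ has \emph{pattern} $(j,k,m)$ if $|\cS|=j+k+m$ and $d_1,\dots,d_{|\cS|}$ consists of $j$ positive terms, then $k$ negative terms, then $m$ positive terms. By the three bins theorem, every such finite sequence without zeros has a pattern with $k\ge1$ and $j+m\ge1$. The next theorem (proof in Appendix~\ref{app:patterns}) decides which patterns occur.

\begin{theorem}\label{thm:patterns}
Let $\gamma>0$, and let $j,m\ge0$ and $k\ge1$ be integers with $j+m\ge1$. Some distribution has pattern $(j,k,m)$ if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\min_{1\le\alpha\le\Phi}\{j\,b(\alpha)+k\,a(\alpha)\}<1$;
\item[(ii)] $m=0$, or $\max_{1\le\alpha\le\Phi}\{(j+k)\,b(\alpha)+m\,a(\alpha)\}>1$.
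\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:phi}, condition (i) reads $(j+k)p^+<1$ when $j\ge2k$, and condition (ii) reads $(j+k)\tau>1$ when $j+k\ge2m\ge2$.

\subsection{Which Probabilities Can Be Over-Suppressed}
Let $N$ be finite. Set $\gamma_2=\gamma_3=0$. For $N\ge4$, let $\gamma_N$ be the unique positive solution of
\begin{equation}\label{eq:gammaN}
\left(\frac{N-1}{N-2}\right)^{\gamma}=1+\gamma\,\frac{\log(N-1)}{N-2}.
\end{equation}
Also let $\kappa_N=N-2(N-1)/\log N$. The following result (proof in Appendix~\ref{app:threshold}) replaces $p_{\gamma,a}$ by an optimal threshold that does not depend on $P_X$.

\begin{theorem}\label{thm:threshold}
Let $N<\infty$ and $p\in(0,1/N)$. Some $P_X\in\cP(\cX)$ has an over-suppressed outcome of probability $p$ if and only if
\begin{equation}\label{eq:crit}
\phi(p)\le\phi\left(\frac{1-p}{N-1}\right),
\end{equation}
and then $P_X=(p,\frac{1-p}{N-1},\dots,\frac{1-p}{N-1})$ is an example. The set of such $p$ is:
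\begin{itemize}
\item empty, if $\gamma\ge\gamma_N$;
\item $(0,u_N]$, if $\kappa_N<\gamma<\gamma_N$, where $u_N$ is the only point of $(0,1/N)$ with equality in \eqref{eq:crit};
\item $(0,1/N)$, if $\gamma\le\kappa_N$.
\end{itemize}
As $N\to\infty$, we have $\gamma_N=(1+o(1))\,N\log\log N$.
\end{theorem}

For instance, $\gamma_4\approx1.43$ and $\gamma_5\approx3.07$. The earlier sufficient condition $N\phi(1/N)<1$ requires $(1-1/N)^\gamma<1/N$, and hence $\gamma>(N-1)\log N$. For $N=4$ it requires $\gamma>11$.

\begin{corollary}\label{cor:conj}
Let $\gamma>0$.
\begin{enumerate}
\item If $|\cS|=3$, then every outcome of probability in $(0,1/3)$ is amplified. In particular, $d_3<0$ for every non-uniform $P_X$, which is Conjecture~1 of \citet{shah2026}.
\item For $N<\infty$, the Shannon entropies satisfy $H(\Ps)\ge H(P_X)$ for all $P_X$ with $|\cS|=N$ if and only if $\gamma\ge\gamma_N$.
\end{enumerate}
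\end{corollary}

\begin{proof}
Let $|\cS|=N$ and $\gamma\ge\gamma_N$. A positive probability below $1/N$ exceeds $p_{\gamma,a}$ by Theorem~\ref{thm:threshold}, and it is below $p_{\gamma,b}$ because $Np_{\gamma,b}\ge1$ by Lemma~\ref{lem:mass}. Since $\gamma_3=0$, the first claim follows. For a non-uniform $P_X$ the lowest bin is therefore empty. As in \citet[Proposition~16]{shah2026}, the $d_i$ are then non-negative up to some index and negative afterwards, so $P_X$ majorizes $\Ps$ and $H(\Ps)\ge H(P_X)$. A uniform $P_X$ has $\Ps=P_X$.

If $\gamma<\gamma_N$, then \eqref{eq:crit} holds strictly for small $p$, so $t=t_{N-1}(p)<p<1/N$. The minimizer $(t,\frac{1-t}{N-1},\dots,\frac{1-t}{N-1})$ has smaller entropy than $(p,\frac{1-p}{N-1},\dots,\frac{1-p}{N-1})$.
\end{proof}

\begin{rem}
At $p=u_N$, the example in Theorem~\ref{thm:threshold} is not uniform, but $\phi$ is constant on its entries, and so $\Ps=P_X$. Such two-level distributions are exceptions to the claims in \citet[Corollary~1 and Lemma~1]{shah2026} that only uniform distributions are fixed and that $\{d_i\}$ otherwise changes sign. We do not use those claims.
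\end{rem}

\subsection{The Size of Over-Suppression}
We finally ask how much an over-suppressed outcome can lose, and how much the lowest bin can lose in total. The answers follow (proof in Appendix~\ref{app:size}).

\begin{theorem}\label{thm:size}
Let $\gamma>0$.
\begin{enumerate}
\item Suppose that $N=\infty$, or that $N<\infty$ and $\gamma<\gamma_N$. Over all $P_X\in\cP(\cX)$ and all over-suppressed $x$,
\begin{equation}\label{eq:ratio}
\sup\frac{P_X(x)}{\Ps(x)}=\max_{k\le N-1}\phi\left(\frac1k\right).
\end{equation}
\item Let $N=\infty$, and let $\Delta_\gamma$ be the supremum over $P_X$ of $P_X(\cA)-\Ps(\cA)$, where $\cA$ is the set of over-suppressed outcomes. Then
\begin{equation}\label{eq:Delta}
\Delta_\gamma=\sup_{0<s<1}\left\{\frac{s}{s+\Gl_\infty(1-s)}-s\right\}
\qquad\text{and}\qquad
0\le\frac{\sqrt\Phi-1}{\sqrt\Phi+1}-\Delta_\gamma\le p^+<\frac1\gamma .
\end{equation}
\item For $N=\infty$ and $\gamma\to\infty$, the supremum in \eqref{eq:ratio} is $\log(\gamma)/\rme+O(1)$, and $\Delta_\gamma\to1$.
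\end{enumerate}
\end{theorem}

\begin{rem}
On a fixed finite alphabet, a large enough $\gamma$ removes over-suppression (Theorem~\ref{thm:threshold}). Theorem~\ref{thm:size} shows that no such statement is uniform in the alphabet. The lowest bin has width less than $1/\gamma$, yet it can carry almost all of $P_X$ and almost none of $\Ps$, even for finitely supported $P_X$. The growth in $\gamma$ is slow, however. For the common choice $\gamma=2$, the worst factor on any alphabet is $\phi(1/10)\approx1.224$, and $\Delta_2<0.051$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We found the exact range of the focal-entropy minimizer over any finite partition of the alphabet, for every focus parameter. We also determined which strict sign patterns the three bins theorem allows, which probabilities can be over-suppressed, and by how much. These results concern minimization over all distributions. It remains open whether comparable sharp bounds hold when the minimization is restricted to a parametric model.

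\appendix
\section{Proofs for Section~\ref{sec:analytic}}
Both proofs start from the identity
\begin{equation}\label{eq:stieltjes}
\frac{\log(1/q)}{1-q}=\int_0^\infty\frac{\rmd s}{(1+s)(q+s)}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:phi}}\label{app:phi}
Let $w(q)=q\log(1/q)/(1-q)$. By \eqref{eq:stieltjes}, its first three derivatives have signs $(+,-,+)$. In particular, $\log\phi(q)=\gamma\log(1-q)+\log(1+\gamma w(q))$ is concave. For $z>0$, put
\[
\chi(z)=\log\phi(1-\rme^{-z})=-\gamma z+\log\big(1+\gamma w(1-\rme^{-z})\big).
\]
The maps $z\mapsto1-\rme^{-z}$ and $z\mapsto\log(1+\gamma z)$ also have the signs $(+,-,+)$, and the chain rule shows that composition preserves these signs. Hence $\chi''<0<\chi'''$. Together with $\chi(0^+)=0$, $\chi'(0^+)=\infty$, and $\chi(\infty)=-\infty$, this gives the stated signs of $\phi'$. Since $\phi(1/2)=2^{-\gamma}(1+\gamma\log2)<1$, we have $\tau<1/2$. The bound $p^+<1/\gamma$ follows from
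\begin{equation}\label{eq:phiprime}
\phi'(q)=\gamma(1-q)^{\gamma-2}\left[(1-\gamma q)\log\frac1q-2(1-q)\right].
\end{equation}

Now fix $\alpha\in(1,\Phi)$, and write $a=a(\alpha)=1-\rme^{-z_a}$ and $b=b(\alpha)=1-\rme^{-z_b}$. Since $\chi'$ is strictly convex,
\[
0=\int_{z_a}^{z_b}\chi'(z)\,\rmd z<\frac{z_b-z_a}2\big(\chi'(z_a)+\chi'(z_b)\big).
\]
This says that $(1-a)\phi'(a)>(1-b)|\phi'(b)|$. As $b<\tau<1/2$, we obtain $|\phi'(b)|<2\phi'(a)$. The derivative of $a(\alpha)+n\,b(\alpha)$ is $1/\phi'(a)-n/|\phi'(b)|$, which is therefore negative for $n\ge2$. \qed

\subsection{Proof of Proposition~\ref{prop:g}}\label{app:g}
We need an auxiliary inequality.

\begin{lemma}\label{lem:K}
For $y>0$ and $i\in\{0,1\}$, let $K_i=\int_0^1t^i(1-t)^2\frac{y}{y+t}\,\rmd t$. Then $K_1\ge\frac34K_0^2$.
\end{lemma}

\begin{proof}
The functions $f_1(t)=3(1-t)^2$ and $f_2(t)=\frac2\pi\sqrt{(1-t)/t}$ are probability densities on $(0,1)$, both with mean $1/4$. The ratio $f_1/f_2$ is a multiple of $t^{1/2}(1-t)^{3/2}$, which is strictly unimodal and vanishes at both ends. So $f_2-f_1$ is negative on some interval $(t_1,t_2)$ and non-negative elsewhere. The convex function $y/(y+t)$ minus its secant line through $t_1$ and $t_2$ has the same signs, and the secant line integrates to zero against $f_2-f_1$. Therefore
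\[
3K_0\le\int_0^1\frac{y}{y+t}f_2(t)\,\rmd t
=\frac{2y}\pi\int_0^1\left(\frac{1+y}{y+t}-1\right)\frac{\rmd t}{\sqrt{t(1-t)}}
=2\sqrt{y^2+y}-2y .
\]
Adding $2y$ and squaring gives $9K_0^2\le4y(1-3K_0)$. The right side equals $12K_1$, because $K_1=y(\frac13-K_0)$.
\end{proof}

\paragraph{Step 1: Taylor coefficients.}
By \eqref{eq:phi} and \eqref{eq:stieltjes}, we have $g(q)=(1-q)^{-\gamma}B(q)$, where
\[
B=\frac1F,\qquad F(q)=\frac1q+\gamma\int_0^\infty\frac{\rmd s}{(1+s)(q+s)}.
\]
Fix $q\in(0,1)$, let $y=q/(1-q)$, and expand around $z=0$:
\begin{align*}
F(q+(1-q)z)&=F_0-F_1z+F_2z^2-F_3z^3+\cdots,\\
B(q+(1-q)z)&=B_0+B_1z-B_2z^2+B_3z^3-B_4z^4+\cdots.
\end{align*}
The substitution $t=q/(q+s)$ gives
\[
F_k=\frac{\mu_k}{q\,y^k},\qquad \mu_k=1+\gamma\int_0^1t^k\frac{y}{y+t}\,\rmd t .
\]
Thus $\mu_k$ is the $k$-th moment of the measure $\mu$ that has a unit atom at $1$ and density $\gamma y/(y+t)$ on $(0,1)$. Inverting the power series gives $B_0=1/F_0>0$, $B_1=F_1/F_0^2>0$, and
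\[
\rho:=\frac{B_2}{B_1}=\frac{F_2}{F_1}-\frac{F_1}{F_0}=\frac{\mu_0\mu_2-\mu_1^2}{y\,\mu_0\mu_1}>0,
\qquad
\frac{B_3}{B_1}-\rho^2=\frac{F_3}{F_1}-\frac{F_2^2}{F_1^2}=\frac{\mu_1\mu_3-\mu_2^2}{y^2\mu_1^2}.
\]
We have $\mu_0\mu_2-\mu_1^2\le\mu_0(\mu_0-2\mu_1+\mu_2)=\mu_0\gamma K_0$, and so $\rho\le\gamma K_0/(y\mu_1)$. Next, keeping only the pairs in which one variable is at the atom,
\[
\mu_1\mu_3-\mu_2^2=\frac12\iint t\,t'\,(t-t')^2\,\mu(\rmd t)\,\mu(\rmd t')\ge\gamma K_1 .
\]
Lemma~\ref{lem:K} now yields
\begin{equation}\label{eq:B3}
B_3\ge\left(1+\frac3{4\gamma}\right)\rho^2B_1 .
\end{equation}

To control $B_4$, we use the following fact \citep[Theorems~6.2 and~7.3]{schilling2010}. If a non-zero function on $(0,\infty)$ has the Stieltjes form $c_0/q+c_1+\int(q+s)^{-1}\sigma(\rmd s)$, then its reciprocal has the form $c_2+c_3q+\int q(q+s)^{-1}\nu(\rmd s)$. Here all $c_i\ge0$, and $\sigma$ and $\nu$ are measures on $(0,\infty)$ that integrate $1/(1+s)$. Applied to $F$, this gives
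\[
B_k=\int\left(\frac{1-q}{q+s}\right)^k\frac{s}{q+s}\,\nu(\rmd s),\qquad k\ge2 .
\]
Integrating $\xi^2(\xi-\gamma-1)^2\ge0$ with $\xi=(1-q)/(q+s)$, we get
\begin{equation}\label{eq:B4}
B_4\ge2(\gamma+1)B_3-(\gamma+1)^2B_2 .
\end{equation}

Let $D_n=(1-q)^{\gamma+n}g^{(n)}(q)$ and $(\gamma)_n=\gamma(\gamma+1)\cdots(\gamma+n-1)$. Multiplying the series of $B$ by $(1-z)^{-\gamma}=\sum_n(\gamma)_nz^n/n!$ gives
\begin{align*}
D_2&=(\gamma)_2B_0+2\gamma B_1-2B_2,\\
D_3&=(\gamma)_3B_0+3(\gamma)_2B_1-6\gamma B_2+6B_3,\\
D_4&=(\gamma)_4B_0+4(\gamma)_3B_1-12(\gamma)_2B_2+24\gamma B_3-24B_4 .
\end{align*}

\paragraph{Step 2: Property 1.}
By \eqref{eq:B3}, we have $D_3>3B_1(\gamma^2-2\gamma\rho+2\rho^2)>0$. So $g''$ is strictly increasing. Direct differentiation gives
\begin{equation}\label{eq:gprime}
g'(q)=(1-q)^{-\gamma}\,\frac{1+2\gamma y+\gamma(\gamma-1)y^2\log(1/q)}{\big(1+\gamma y\log(1/q)\big)^2},
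\end{equation}
and hence $g'(0^+)=1$. Since $g(q)<q$ on $(0,\tau)$, the function $g''$ is negative somewhere. Since $g(1^-)=\infty$, it is positive somewhere. Its unique zero is $q_0$.

\paragraph{Step 3: Property 2.}
Let $\Gamma=(\gamma+1)(\gamma+2)$ and $c=16(1-q)^2$. For $q\le1/\rme<3/8$, we have $6<c<16$. The claim is that $c\Gamma D_2-D_4>0$. We have
\begin{align*}
c\Gamma D_2-D_4={}&(\gamma)_2\big[c\Gamma-(\gamma+2)(\gamma+3)\big]B_0+(2c-4)\Gamma\gamma B_1\\
&+\big[12\gamma(\gamma+1)-2c\Gamma\big]B_2-24\gamma B_3+24B_4 .
\end{align*}
The first term is positive. Dropping it and applying \eqref{eq:B4}, we obtain
\[
c\Gamma D_2-D_4>(2c-4)\Gamma\gamma B_1-(2c+12)\Gamma B_2+24(\gamma+2)B_3 .
\]
Put $\theta=\rho/\gamma$. Then $B_2=\theta\gamma B_1$, and \eqref{eq:B3} gives $B_3\ge(\gamma+\frac34)\theta^2\gamma B_1\ge\frac34(\gamma+1)\theta^2\gamma B_1$. Hence
\[
c\Gamma D_2-D_4>\Gamma\gamma B_1\big[18\theta^2-(2c+12)\theta+2c-4\big].
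\]
The quadratic in $\theta$ has discriminant $4(c-6)(c-18)<0$, so it is positive.

\paragraph{Step 4: Property 3.}
At $q=1/\rme$, we have $y^2=(\rme-1)^{-2}<1/\rme$ and $Z:=(1+\gamma y)^2-\gamma y^2\ge1$. By \eqref{eq:gprime},
\[
g'(1/\rme)=(1-1/\rme)^{-\gamma}\frac{Z}{Z+\gamma y^2}\ge\frac{1+\gamma/\rme}{1+\gamma y^2}>1 .
\]
Since $g'$ is strictly convex and $g'(0^+)=1$, it follows that $g'>1$ on $[1/\rme,1)$. Strict convexity also shows that $g'(u)=g'(v)$ with $0<u<v$ forces $g'(v)<1$. Thus $v<1/\rme$, and Property~2 applies on $[u,v]$.

Let $\bar q=(u+v)/2$, $\delta=(v-u)/2$, $\omega=4\sqrt\Gamma$, and $Y(z)=g'(\bar q+z)-g'(\bar q-z)$. Then $Y(0)=Y(\delta)=0$, and for $0<z\le\delta$,
\[
Y''(z)-\omega^2Y(z)=\int_{\bar q-z}^{\bar q+z}\big(g''''(t)-\omega^2g''(t)\big)\,\rmd t<0 .
\]
Integrating by parts twice gives
\[
Y'(\delta)\sinh(\omega\delta)=\int_0^\delta\big(Y''(z)-\omega^2Y(z)\big)\sinh(\omega z)\,\rmd z<0 .
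\]
Since $Y'(\delta)=g''(u)+g''(v)$, Property~3 follows. \qed

\section{Proofs for Section~\ref{sec:range}}
\subsection{Proof of Proposition~\ref{prop:sums}}\label{app:sums}
\paragraph{The minimum for finite $n$.}
Let $s\in(0,1]$. Since $g:[0,1]\to[0,\infty]$ is continuous, a minimizing vector exists. Suppose that it has two positive entries $u<v$. Then $\varepsilon\mapsto g(u-\varepsilon)+g(v+\varepsilon)$ has a local minimum at $0$, so $g'(u)=g'(v)$ and $g''(u)+g''(v)\ge0$. This contradicts Proposition~\ref{prop:g}. Hence all positive entries are equal, and the minimum is $\min_{k\le n}k\,g(s/k)$.

\paragraph{The maximum for finite $n$.}
Let $s<1$. A maximizing vector has at most one entry above $q_0$, because moving two such entries slightly apart increases the sum. All entries other than the largest thus lie in $[0,q_0]$. By concavity, replacing them with their average $u\le s/n$ does not decrease the sum. So the maximum is $\Gu_n(s)$. The set of admissible vectors is connected, and therefore all intermediate values are taken.

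\paragraph{The remaining claims.}
For any $n$, unimodality gives $\phi(q_i)\ge\min\{1,\phi(s)\}$, so $\sum_ig(q_i)\le\max\{s,g(s)\}$. If $s\ge\tau$, this bound equals $g(s)$ and is attained by a vector with one positive entry. If $s<\tau$, the bound equals $s$ and is not attained, because $g(q)<q$ on $(0,\tau)$. It is approached by $n\,g(s/n)$ as $n\to\infty$.

Let $K=\lceil1/p^+\rceil$, so that $\Gl_n=\Gl_K$ for $K\le n\le\infty$. For an infinite sequence, apply the finite lower bound to its first $n$ terms and let $n\to\infty$. By the continuity of $\Gl_K$, we get $\sum_ig(q_i)\ge\Gl_K(s)$. This argument also covers $s=1$. Finally, the intervals $[\Gl_n(s),\Gu_n(s)]$ with $n$ finite already cover all the values claimed for $n=\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:single}}\label{app:single}
The functions $s\mapsto k\,g(s/k)$, $\Gl_n$, and $\Gu_n$ are continuous, strictly increasing, and vanish at $0^+$. For $\Gu_n$ with $n$ finite, this is because $\Gu_n(s)$ is the maximum of $\sum_ig(s\pi_i)$ over probability vectors $\pi$. So, if $G$ is any of these functions, then $t\mapsto g(t)/G(1-t)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. In particular, the solutions in \eqref{eq:tk} exist and are unique.

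Apply Theorem~\ref{thm:range} to the cells $\{x\}$ and $\cX\setminus\{x\}$. If $\Ps(x)=t$, the first cell forces $\alpha=p/g(t)$. The condition for the second cell becomes
\[
\frac{g(t)}{\Gu_{N-1}(1-t)}\le\frac p{1-p}\le\max_{k\le N-1}\frac{g(t)}{k\,g((1-t)/k)},
\]
with the left inequality strict if $N=\infty$ and $1-t<\tau$. By monotonicity, the two inequalities are equivalent to \eqref{eq:single}. If $p\le1/2$, then $1-t_1(p)\ge1/2>\tau$, and $\Gu_{N-1}=g$ at that point. Hence $\bar t_N(p)=t_1(p)$, and this value is attained.

At $t=p$, the first ratio in \eqref{eq:tk} equals $\frac p{1-p}\cdot\frac{\phi((1-p)/k)}{\phi(p)}$. Therefore
\begin{equation}\label{eq:sign}
t_k(p)-p\quad\text{has the sign of}\quad\phi(p)-\phi\left(\frac{1-p}k\right).
\end{equation}
The second claim follows, because the lower bound in \eqref{eq:single} is attained. \qed

\section{Proofs for Section~\ref{sec:bins}}
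\subsection{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}
\paragraph{Necessity.}
Let $P_X$ have pattern $(j,k,m)$, and let $\alpha=\as$. Then $j$ entries exceed $b(\alpha)$, $k$ entries lie in $(a(\alpha),b(\alpha))$, and $m$ entries lie in $(0,a(\alpha))$. Hence $j\,b(\alpha)+k\,a(\alpha)<1$. If $\alpha<1$, this inequality persists when $\alpha$ is replaced by $1$, so (i) holds in either case. If $m\ge1$, then $\alpha>1$, and (ii) follows from the strict form of Lemma~\ref{lem:mass}.

\paragraph{Sufficiency.}
Consider the path-connected sets
\[
\mathcal D_0=\{(\beta,w):0<\beta<\Phi,\ a(\beta)<w<b(\beta)\},
\qquad
\mathcal D_1=\{(\beta,w)\in\mathcal D_0:\beta>1\}.
\]
It suffices to find $(\beta,w)\in\mathcal D_0$ and, if $m\ge1$, a number $u\in(0,a(\beta)]$ such that
\begin{equation}\label{eq:goal}
k\,r_\beta(w)+m\,r_\beta(u)<0
\qquad\text{and}\qquad
M:=j\,b(\beta)+kw+mu=1 .
\end{equation}
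Indeed, let $Q$ have $j$ entries $b(\beta)$, $k$ entries $w$, and $m$ entries $u$, and let $P_X\propto g(Q)$. Then $\beta/\as-1=\sum_xr_\beta(Q(x))<0$. So $\as>\beta$, while $\phi\le\beta$ at $b(\beta)$ and at $u$. By \eqref{eq:r}, the first $j$ and the last $m$ of the $d_i$ are positive. The other $k$ are equal, and they are negative because $\sum_id_i=0$ and $j+m\ge1$. We now solve \eqref{eq:goal} in three cases.

\emph{Case 1: $m=0$.} The inequality in \eqref{eq:goal} holds on all of $\mathcal D_0$. By (i) and continuity, $M<1$ somewhere on $\mathcal D_0$. Taking $\beta$ near $0$ and $w$ near $b(\beta)$ makes $M$ close to $j+k\ge2$. By connectedness, $M=1$ somewhere.

\emph{Case 2: $m\ge1$ and $j\tau<1$.} Take $u=a(\beta)$ on $\mathcal D_1$, so that $r_\beta(u)=0$ and the inequality in \eqref{eq:goal} holds. For $\beta$ near $1$ and $w$ near $a(\beta)$, the mass $M$ is close to $j\tau<1$. By (ii) and continuity, $M>1$ somewhere on $\mathcal D_1$. So $M=1$ somewhere.

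\emph{Case 3: $m\ge1$ and $j\tau\ge1$.} By (i), the function $j\,b(\beta)+kw$ is below $1$ at some point of $\mathcal D_1$. It is above $1$ at $(\beta,p^+)$ for $\beta$ near $1$. Join two such points by a path in $\mathcal D_1$. By compactness, $a(\beta)$ and $-r_\beta(w)$ are bounded below by a positive constant along the path. Also, $r_\beta(u)\le\Phi g(u)\to0$ as $u\to0$. For a fixed small $u>0$, we therefore have $u\le a(\beta)$ and the inequality in \eqref{eq:goal} along the whole path, while $M$ passes from below $1$ to above $1$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Let $v=(1-p)/(N-1)$, so that $v>p$. An over-suppressed outcome is not amplified. If one has probability $p$, Corollary~\ref{cor:single} gives $\phi(p)\le\phi((1-p)/k)$ for some $k\le N-1$. Since $p<v\le(1-p)/k$, unimodality gives \eqref{eq:crit}. Conversely, assume \eqref{eq:crit} and let $P_X=(p,v,\dots,v)$. By \eqref{eq:sign}, the first outcome is not amplified. Lemma~\ref{lem:mass} gives $p<1/N\le p_{\gamma,b}$, so $p\le p_{\gamma,a}$.

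Since $v>p$, condition \eqref{eq:crit} holds if and only if $p<p^+$ and $v\le b(\phi(p))$. Equivalently, $p=a(\beta)$ for some $\beta\in(1,\Phi)$ such that
\begin{equation}\label{eq:level}
a(\beta)+(N-1)\,b(\beta)\ge1 .
\end{equation}
Equality in \eqref{eq:crit} corresponds to equality in \eqref{eq:level}. For $N=2$, the left side is less than $2\tau<1$, so no $p$ qualifies. For $N\ge3$, it decreases strictly from $(N-1)\tau$ to $Np^+$ by Proposition~\ref{prop:phi}. So no $p$ qualifies if $(N-1)\tau\le1$, and every $p<1/N$ qualifies if $Np^+\ge1$. In the remaining case, equality holds in \eqref{eq:level} at exactly one point $\beta_0$. The set of qualifying $p$ is then $(0,u_N]$, where $u_N=a(\beta_0)<p^+<1/N$.

We now express these cases in terms of $\gamma$. By \eqref{eq:phiprime}, $Np^+\ge1$ if and only if $\gamma\le\kappa_N$. The inequality $(N-1)\tau\le1$ always holds for $N\le3$. For $N\ge4$, it is equivalent to $\phi(1/(N-1))\le1$, that is, to
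\[
\frac{\rme^{z}-1}{z}\ge c_N,
\qquad\text{where}\qquad
z=\gamma\log\frac{N-1}{N-2},\qquad
c_N=\frac{\log(N-1)}{(N-2)\log\frac{N-1}{N-2}}.
\]
The left side increases strictly from $1$ to $\infty$, and $c_N>\log(N-1)>1$. Hence \eqref{eq:gammaN} has exactly one positive solution, and the inequality holds if and only if $\gamma\ge\gamma_N$. As $N\to\infty$, we have $c_N\sim\log N$, so the critical value of $z$ is asymptotic to $\log\log N$. This gives $\gamma_N\sim N\log\log N$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
\paragraph{Part 1.}
Let $\Lambda=\max_{k\le N-1}\phi(1/k)$. The assumption gives $\Lambda>1$. Let $x$ be over-suppressed and let $q=\Ps(x)$, so that $0<q\le p^+$. By Proposition~\ref{prop:sums}, there is $k\le N-1$ such that $1/\as\ge g(q)+k\,g(v)$, where $v=(1-q)/k$. Hence
\[
\frac{P_X(x)}{\Ps(x)}=\frac{\as}{\phi(q)}\le\frac1{q+(1-q)\phi(q)/\phi(v)}\le\max\left\{1,\frac{\phi(v)}{\phi(q)}\right\}.
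\]
We may thus assume that $\phi(v)>\beta:=\phi(q)$. Then $\beta\in(1,\Phi)$, $q=a(\beta)$, and $q<v<b<\tau$, where $b=b(\beta)$. Since $q+v<2\tau<1$, we must have $k\ge2$. Proposition~\ref{prop:phi} then gives $b+q/k\le b+a(\beta)/2<\tau$, and so $\phi(b+q/k)>1$. Using $v+q/k=1/k$ and the concavity of $\log\phi$, we get
\[
\frac{\phi(v)}{\phi(1/k)}=\frac{\phi(v)}{\phi(v+q/k)}\le\frac{\phi(b)}{\phi(b+q/k)}<\phi(b)=\phi(q).
\]
Thus $\phi(v)/\phi(q)<\phi(1/k)\le\Lambda$.

For sharpness, choose $k$ attaining $\Lambda$, let $\Ps=(q,\frac{1-q}k,\dots,\frac{1-q}k)$, and let $q\to0$. Then $\as\to\Lambda$ and $p_{\gamma,a}\to a(\Lambda)>0$. So the first outcome is eventually over-suppressed, and its ratio $\as/\phi(q)$ tends to $\Lambda$.

\paragraph{Part 2.}
Let $f(s)$ be the expression in braces in \eqref{eq:Delta}, and let
\[
f_0(s)=\frac{s\Phi}{s\Phi+1-s}-s .
\]
Since $\Gl_\infty(1-s)\ge(1-s)/\Phi$, we have $f\le f_0$, with equality when $1-s$ is a positive integer multiple of $p^+$. In particular, $\sup f>0$.

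Given $P_X$, let $s=\Ps(\cA)$. If $s\in\{0,1\}$, then $P_X(\cA)=s$. Otherwise, the $g$-values of $\Ps$ add up to at most $s$ on $\cA$, because $\phi\ge1$ on $[0,p^+]$. They add up to at least $\Gl_\infty(1-s)$ off $\cA$. By \eqref{eq:opt}, we get $P_X(\cA)-s\le f(s)$.

Conversely, let $f(s)>0$, and let $k$ attain the minimum in $\Gl_\infty(1-s)$. Let $\Ps$ have $n$ entries $s/n$ and $k$ entries $(1-s)/k$. As $n\to\infty$, we have $\as\to1/(s+\Gl_\infty(1-s))>1$. So the $n$ small outcomes are eventually over-suppressed, and their total loss tends to $f(s)$. Any other outcome in $\cA$ has a non-negative loss. This proves that $\Delta_\gamma=\sup f$.

The function $f_0$ attains its maximum $(\sqrt\Phi-1)/(\sqrt\Phi+1)$ at $s_0=1/(1+\sqrt\Phi)$, and $f_0'\ge-1$. Since $1-s_0>1/2>p^+$, there is $s\in[s_0,s_0+p^+)$ such that $1-s$ is a positive integer multiple of $p^+$. For this $s$, we have $f(s)=f_0(s)\ge f_0(s_0)-p^+$. This gives the inequalities in \eqref{eq:Delta}.

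\paragraph{Part 3.}
Let $\gamma\ge2$. For $k=\lceil\gamma\rceil$,
\[
\phi(1/k)\ge\frac\gamma k\left(1-\frac1k\right)^{k-1}\log k\ge\frac{\gamma}{\gamma+1}\cdot\frac{\log\gamma}\rme .
\]
For any $q\in(0,1)$, with $z=(\gamma-1)q$,
\[
\phi(q)\le1+\frac\gamma{\gamma-1}\,z\rme^{-z}\left(\log(\gamma-1)+\log\frac1z\right)\le1+\frac{\gamma}{\gamma-1}\cdot\frac{1+\log\gamma}\rme .
\]
So both $\max_k\phi(1/k)$ and $\Phi$ equal $\log(\gamma)/\rme+O(1)$. In particular, $\Phi\to\infty$, and \eqref{eq:Delta} gives $\Delta_\gamma\to1$. \qed

\end{document}
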